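# Proximity Operators of Radial Perspective Functions via the Triangle Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Combettes and Müller showed that the proximity operator of the perspective of a radial convex function on a Hilbert space can be read off from a projection in the plane. We give a short proof of this result in its full generality. The planar projection selects an affine minorant of the radial profile. By the triangle inequality, this minorant gives a quadratic lower bound on the proximal objective, and the bound is attained at the announced point. No conjugation, subdifferentiation, or projection takes place in the underlying space, and the argument remains valid for an arbitrary norm. The generalized Huber, generalized Berhu, and Vapnik functions are treated as examples.

## 1 Introduction

Several regression methods estimate a vector of coefficients and a noise level by solving a single convex problem. The prototype is Huber's concomitant estimator [10]. Given observations $(x_i,\eta_i)_{1\le i\le n}$ and an even convex loss $\phi$, it minimizes

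$$
(\sigma,\beta)\mapsto\sum_{i=1}^n\sigma\,\phi\bigg(\frac{x_i^\top\beta-\eta_i}{\sigma}\bigg).\tag{1.1}
$$

Terms of this kind, called perspective functions, also appear in the scaled lasso [14] and in Owen's Huber/Berhu estimator [12]. Splitting algorithms can handle them once their proximity operators are known.

In [8], the proximity operator of the perspective of a convex function $\varphi$ was characterized under the assumption that the conjugate of $\varphi$ has an open domain. This assumption fails for the Huber and Vapnik losses. The central result of [9], namely [9, Proposition 2.3], removes it for radial functions $\varphi=\phi\circ\|\cdot\|$ and expresses the operator through a projection onto a convex subset of $\mathbb R^2$. Its proof passes by duality to a projection in a Hilbert space, confines that projection to a plane by symmetry, and treats three cases separately. In [4], Briceño-Arias and Vivar-Vargas obtained a formula without radial symmetry and deduced from it a second proof [4, Proposition 3.1 and Remark 3.2]. Perspectives with nonlinear scaling were studied in [3].

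In this paper, we prove [9, Proposition 2.3] directly from the definition of a proximity operator. The perspective is first written as a supremum over the affine minorants of $\phi$. All cases then follow from one line of inequalities, (2.13) below. The only results we import are two textbook facts, one on the real line and one in the plane. Remark 2.3 compares this argument with the earlier ones and credits its classical ingredients.

## 2 Proximity operators of radial perspective functions

Throughout, $\mathcal H$ denotes a real Hilbert space with norm $\|\cdot\|$.

### 2.1 Notation and background

We write $\Gamma_0(\mathcal H)$ for the set of lower semicontinuous convex functions $\mathcal H\to\left]-\infty,+\infty\right]$ that are not identically $+\infty$, and we write $\xi_+=\max\{\xi,0\}$. The conjugate of $\phi\in\Gamma_0(\mathbb R)$ is $\phi^*\colon b\mapsto\sup_{\xi\in\mathbb R}(b\xi-\phi(\xi))$.

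Let $\varphi\in\Gamma_0(\mathcal H)$ and let $z$ be any point at which $\varphi$ is finite. The perspective of $\varphi$ is defined on $\mathbb R\times\mathcal H$ by

$$
\widetilde\varphi(\tau,y)=
\begin{cases}
\tau\varphi(y/\tau),&\text{if }\tau>0;\\
\lim_{\lambda\to+\infty}\varphi(z+\lambda y)/\lambda,&\text{if }\tau=0;\\
+\infty,&\text{if }\tau<0.
\end{cases}\tag{2.1}
$$

For $\gamma\in\left]0,+\infty\right[$ and $(\sigma,x)\in\mathbb R\times\mathcal H$, the point $\operatorname{prox}_{\gamma\widetilde\varphi}(\sigma,x)$ is by definition the unique minimizer of

$$
F\colon(\tau,y)\mapsto\gamma\widetilde\varphi(\tau,y)+\tfrac12(\tau-\sigma)^2+\tfrac12\|y-x\|^2.\tag{2.2}
$$

We use the following two facts.

**(A)** [13, Theorem 12.1] Every function in $\Gamma_0(\mathbb R)$ is the pointwise supremum of its affine minorants.

**(B)** [1, Theorem 3.16] Let $\mathcal R\subset\mathbb R^2$ be nonempty, closed, and convex. Every $w\in\mathbb R^2$ has a unique nearest point $\operatorname{proj}_{\mathcal R}w$ in $\mathcal R$, and $\langle v-\operatorname{proj}_{\mathcal R}w\mid w-\operatorname{proj}_{\mathcal R}w\rangle\le0$ for every $v\in\mathcal R$.

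### 2.2 Radial perspective functions

From now on, $\phi\in\Gamma_0(\mathbb R)$ is even, $\varphi=\phi\circ\|\cdot\|$, and

$$
\mathcal R=\big\{(a,b)\in\mathbb R^2\;\big|\;a+\phi^*(b)\le0\big\}
=\big\{(a,b)\in\mathbb R^2\;\big|\;(\forall\xi\in\mathbb R)\;\;a+b\xi\le\phi(\xi)\big\}.\tag{2.3}
$$

The second equality is the definition of $\phi^*$. Thus $\mathcal R$ consists of the intercept–slope pairs of the affine minorants of $\phi$.

**Lemma 2.1.** *The set $\mathcal R$ is closed, convex, and invariant under $(a,b)\mapsto(a,-b)$. The value $\phi(0)$ is finite, and*

$$
\left]-\infty,\phi(0)\right]\times\{0\}\;\subset\;\mathcal R\;\subset\;\left]-\infty,\phi(0)\right]\times\mathbb R.\tag{2.4}
$$

*Moreover,*

$$
(\forall(\tau,y)\in\mathbb R\times\mathcal H)\qquad
\widetilde\varphi(\tau,y)=\sup_{(a,b)\in\mathcal R}\big(a\tau+b\|y\|\big).\tag{2.5}
$$

*Proof.* By (2.3), $\mathcal R$ is an intersection of closed half-planes, and it is symmetric because $\phi$ is even. For every $\xi\in\mathbb R$ we have $\phi(0)\le(\phi(\xi)+\phi(-\xi))/2=\phi(\xi)$. Hence $\phi(0)$ is finite and the first inclusion in (2.4) holds. The second is (2.3) with $\xi=0$.

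By (A), $\varphi(y)=\sup_{(a,b)\in\mathcal R}(a+b\|y\|)$ for every $y\in\mathcal H$, which gives (2.5) for $\tau>0$. For $\tau<0$, both sides of (2.5) equal $+\infty$, by (2.1) and (2.4). For $\tau=0$, take $z=0$ in (2.1) and write, for $\lambda>0$,

$$
\frac{\varphi(\lambda y)-\phi(0)}{\lambda}
=\sup_{(a,b)\in\mathcal R}\bigg(\frac{a-\phi(0)}{\lambda}+b\|y\|\bigg).\tag{2.6}
$$

Since $a\le\phi(0)$, each term on the right increases to $b\|y\|$ as $\lambda\uparrow+\infty$. The limit in $\lambda$ is therefore a supremum, so it commutes with the supremum over $\mathcal R$. $\square$

By symmetry, $b$ may be replaced by $|b|$ in (2.5). Hence $\widetilde\varphi$ and $\varphi=\widetilde\varphi(1,\cdot)$ are convex and lower semicontinuous. In particular, the function $F$ of (2.2) is proper and strictly convex, and it has at most one minimizer.

We now state the main result. Items (i)–(iii), together with the fact that $\mathcal R$ is nonempty, closed, and convex, make up [9, Proposition 2.3].

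**Proposition 2.2.** *Given $\gamma\in\left]0,+\infty\right[$ and $(\sigma,x)\in\mathbb R\times\mathcal H$, define*

$$
(\chi,\nu)=\operatorname{proj}_{\mathcal R}\bigg(\frac\sigma\gamma,\frac{\|x\|}\gamma\bigg),\qquad
s=\sigma-\gamma\chi,\qquad
p=\begin{cases}\big(1-\gamma\nu/\|x\|\big)x,&\text{if }x\ne0;\\0,&\text{if }x=0.\end{cases}\tag{2.7}
$$

*Then $\operatorname{prox}_{\gamma\widetilde\varphi}(\sigma,x)=(s,p)$. In particular, this point equals*

(i) *$(0,0)$, if $\sigma+\gamma\phi^*(\|x\|/\gamma)\le0$;*

(ii) *$(\sigma-\gamma\phi(0),0)$, if $x=0$ and $\sigma>\gamma\phi(0)$;*

(iii) *$\big(\sigma-\gamma\chi,(1-\gamma\nu/\|x\|)x\big)$, if $x\ne0$ and $\sigma+\gamma\phi^*(\|x\|/\gamma)>0$.*

*Proof.* It follows from (2.4) that

$$
x=0\quad\Rightarrow\quad(\chi,\nu)=\big(\min\{\sigma/\gamma,\phi(0)\},0\big).\tag{2.8}
$$

Set $r=\|x\|-\gamma\nu$. Whether or not $x$ vanishes, we then have

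$$
\|p\|=|r|\quad\text{and}\quad\|p-x\|=\big|r-\|x\|\big|.\tag{2.9}
$$

The residual of the projection in (2.7) is $(s,r)/\gamma$, so (B) reads

$$
(\forall(a,b)\in\mathcal R)\quad as+br\le\chi s+\nu r.\tag{2.10}
$$

Since $(\chi,\nu)\in\mathcal R$, formula (2.5) and the symmetry of $\mathcal R$ give

$$
\widetilde\varphi(s,p)=\sup_{(a,b)\in\mathcal R}\big(as+b|r|\big)=\sup_{(a,b)\in\mathcal R}(as+br)=\chi s+\nu r.\tag{2.11}
$$

Now consider the convex quadratic function

$$
Q\colon\mathbb R^2\to\mathbb R\colon(\tau,\xi)\mapsto\gamma(\chi\tau+\nu\xi)+\tfrac12(\tau-\sigma)^2+\tfrac12\big(\xi-\|x\|\big)^2.\tag{2.12}
$$

For every $(\tau,y)\in\mathbb R\times\mathcal H$,

$$
F(\tau,y)\;\ge\;Q(\tau,\|y\|)\;\ge\;Q(s,r)\;=\;F(s,p).\tag{2.13}
$$

The first inequality combines (2.5), at $(a,b)=(\chi,\nu)$, with the triangle inequality $\|y-x\|\ge\big|\|y\|-\|x\|\big|$. The second holds because $\nabla Q(s,r)=0$. The equality follows from (2.9) and (2.11). Thus $(s,p)$ is the minimizer of $F$.

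(i): The point $(\sigma/\gamma,\|x\|/\gamma)$ lies in $\mathcal R$ and is its own projection, so $(s,p)=(0,0)$.

(ii): By (2.8), $\chi=\phi(0)$.

(iii): This is (2.7). $\square$

**Remark 2.3.** We compare this argument with earlier work.

(i) The proof in [9] relies on the following tools:

- the conjugate of a perspective function on $\mathbb R\oplus\mathcal H$ [7, Proposition 2.3];
- Moreau's decomposition, through [8, Remark 3.2];
- the conjugate of a radial function [1, Example 13.8];
- a symmetry argument and [1, Proposition 29.5], which reduce a projection in $\mathbb R\oplus\mathcal H$ to one in $\mathbb R\times\operatorname{span}\{x\}$.

It then quotes [8, Theorem 3.1] for the first case and verifies a separate variational inequality for each of the other two. Here the first tool is replaced by the elementary identity (2.5), which is proved in full. The other three tools and the case-by-case verification are not needed.

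(ii) The proof in [4] also uses the first three tools. It derives a scalar fixed point equation from the Fenchel–Young identity, specializes it by means of formulas for radial proximity operators, and identifies $\operatorname{proj}_{\mathcal R}$ on three regions of the plane. That longer route also covers nonradial functions, which we do not consider.

(iii) The individual ingredients of our proof are classical. Identity (2.5) is a radial form of Rockafellar's representation of a perspective as a support function [13, Corollary 13.5.1]. Using a projection to obtain a linear minorant that is exact at the residual is the idea behind Moreau's decomposition [11] for support functions. Comparing a radial proximal problem with a problem in the variable $\|y\|$ is standard; see [2, Theorem 6.18], and [5] for a general theory of such reductions. Our contribution is to combine these ideas in the single estimate (2.13), which requires none of those theorems.

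(iv) The scalar product of $\mathcal H$ plays no role in (2.5) or (2.13). Consequently, the point $(s,p)$ of (2.7) minimizes (2.2) in every real normed space, complete or not. It is the only minimizer when the space is strictly convex, since $\|\cdot\|^2$ is then a strictly convex function.

### 2.3 Examples

In [9], the projection onto $\mathcal R$ is computed for three families of losses by partitioning the plane with normal cones. It can also be found by minimizing a function of one variable. This device comes from the work of Chierchia, Pustelnik, Pesquet, and Pesquet-Popescu on epigraphical projections [6, Section 3.2]. We include the short proof.

**Lemma 2.4.** *In Proposition 2.2, $\nu$ is the unique minimizer over $\left[0,+\infty\right[$ of*

$$
J\colon b\mapsto\frac1{2\gamma}\Big(\big(\sigma+\gamma\phi^*(b)\big)_+^2+\big(\gamma b-\|x\|\big)^2\Big),\tag{2.14}
$$

*where $J(b)=+\infty$ if $\phi^*(b)=+\infty$. Furthermore,*

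$$
\operatorname{prox}_{\gamma\widetilde\varphi}(\sigma,x)=\Big(\big(\sigma+\gamma\phi^*(\nu)\big)_+,\;p\Big).\tag{2.15}
$$

*Proof.* The pair $(\chi,\nu)$ is the unique minimizer of $(\sigma-\gamma a)^2+(\gamma b-\|x\|)^2$ subject to $a\le-\phi^*(b)$. Fix $b$ with $\phi^*(b)<+\infty$. Then $\sigma-\gamma a$ ranges over $\left[\sigma+\gamma\phi^*(b),+\infty\right[$, whose element of least modulus is $(\sigma+\gamma\phi^*(b))_+$. This gives (2.15) and shows that $\nu$ is the unique minimizer of $J$ over $\mathbb R$. Since $\phi^*$ is even, $J(|\nu|)\le J(\nu)$, and hence $\nu\ge0$. $\square$

It therefore suffices to find $\phi^*$ and $\nu$ in each example. Below, $\alpha$, $\rho$, $\kappa$, and $\varepsilon$ belong to $\left]0,+\infty\right[$, $q\in\left]1,+\infty\right[$, and $q^*=q/(q-1)$.

**Example 2.5 (generalized Huber function).** Let

$$
\phi\colon\xi\mapsto\begin{cases}\alpha+|\xi|^q/q,&\text{if }|\xi|\le\rho^{q^*-1};\\ \alpha-\rho^{q^*}/q^*+\rho|\xi|,&\text{otherwise.}\end{cases}\tag{2.16}
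$$

Then $\phi^*(b)=b^{q^*}/q^*-\alpha$ for $b\in[0,\rho]$. Moreover, $\nu=\min\{t,\rho\}$, where $t$ is the unique zero in $\left[0,+\infty\right[$ of

$$
g\colon b\mapsto\gamma b-\|x\|+\big(\sigma-\gamma\alpha+\gamma b^{q^*}/q^*\big)_+\,b^{q^*-1}.\tag{2.17}
$$

*Proof.* For $\xi\ge0$ we have $\phi'(\xi)=\min\{\xi^{q-1},\rho\}$. Hence the supremum defining $\phi^*(b)$ is attained at $\xi=b^{q^*-1}$ if $b\in[0,\rho]$, and it is infinite if $b>\rho$. Thus $J$ is continuous on $[0,\rho]$, infinite beyond $\rho$, and $J'=g$ on $\left]0,\rho\right[$. The claim follows because $g$ is continuous, strictly increasing, and unbounded on $\left[0,+\infty\right[$, with $g(0)\le0$. $\square$

**Example 2.6 (generalized Berhu function).** Let

$$
\phi\colon\xi\mapsto\alpha+\kappa|\xi|+\frac{(|\xi|-\rho)_+^q}{q\rho^{q-1}}.\tag{2.18}
$$

(This is the normalization used in the computations of [9]. The corresponding statement in the preprint prints $\rho^{q^*-1}$ in the denominator, which agrees with it for $q=2$.) For $b\ge0$,

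$$
\phi^*(b)=\rho\Big((b-\kappa)_++(b-\kappa)_+^{q^*}/q^*\Big)-\alpha.\tag{2.19}
$$

If $\|x\|\le\gamma\kappa+\rho(\sigma-\gamma\alpha)_+$, then $\nu=\min\{\|x\|/\gamma,\kappa\}$. Otherwise, $\nu$ is the unique zero in $\left]\kappa,+\infty\right[$ of

$$
g\colon b\mapsto\gamma b-\|x\|+\rho\big(\sigma+\gamma\phi^*(b)\big)_+\big(1+(b-\kappa)^{q^*-1}\big).\tag{2.20}
$$

*Proof.* If $b\in[0,\kappa]$, the supremum defining $\phi^*(b)$ is attained at $\xi=0$. If $b>\kappa$, it is attained at the solution $\xi=\rho(1+(b-\kappa)^{q^*-1})$ of $\phi'(\xi)=b$. This gives (2.19).

Hence $J$ is continuous, with $J'(b)=\gamma b-\|x\|$ on $\left]0,\kappa\right[$ and $J'=g$ on $\left]\kappa,+\infty\right[$. On $\left[\kappa,+\infty\right[$, the function $g$ is continuous, strictly increasing, and unbounded, and $g(\kappa)=\gamma\kappa+\rho(\sigma-\gamma\alpha)_+-\|x\|$. If $g(\kappa)\ge0$, then $J$ increases beyond $\kappa$, and its minimizer is $\min\{\|x\|/\gamma,\kappa\}$. If $g(\kappa)<0$, then $\|x\|>\gamma\kappa$, so $J$ decreases from $0$ up to the zero of $g$ and increases thereafter. $\square$

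**Example 2.7 (Vapnik function).** Let $\phi\colon\xi\mapsto\alpha+(|\xi|-\varepsilon)_+$. Then $\phi^*(b)=\varepsilon b-\alpha$ for $b\in[0,1]$, and

$$
\nu=\min\Bigg\{1,\;\frac{\|x\|}{\gamma},\;\frac{\big(\|x\|-\varepsilon(\sigma-\gamma\alpha)\big)_+}{\gamma(1+\varepsilon^2)}\Bigg\}.\tag{2.21}
$$

*Proof.* The supremum defining $\phi^*(b)$ is attained at $\xi=\varepsilon$ if $b\in[0,1]$, and it is infinite if $b>1$. For $b\in\left]0,1\right[$,

$$
J'(b)=\max\big\{\gamma b-\|x\|,\;\gamma(1+\varepsilon^2)b+\varepsilon(\sigma-\gamma\alpha)-\|x\|\big\}.\tag{2.22}
$$

The maximum of two strictly increasing affine functions changes sign at the smaller of their zeros. Projecting that zero onto $[0,1]$ gives (2.21). $\square$
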